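# An asymptotically exact mean-field principle for wide belief networks with Gaussian weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order in the number of units $N$, the free energy that Plefka's method expands. The result holds for binary belief networks with a bounded number of wide layers, independent centred Gaussian weights of variance $O(1/N)$, biases of bounded mean square, and a regular activation such as the sigmoid. The free energy is the convex envelope of an explicit mean-field functional, restricted to the means that pass an explicit finite-dimensional test. Minimizing the functional subject to the test gives the negative log-likelihood up to an arbitrarily small multiple of $N$. With high probability this holds for all evidence at once, and no weak-coupling condition is needed. Examples show that the test can be neither dropped nor replaced by its local version.

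## 1. Introduction

The likelihood of evidence in a belief network (BN) is a sum over exponentially many hidden states. Mean-field methods replace this sum by an optimization over the means of the units. The method of Saul, Jaakkola and Jordan (1996) gives a bound on the likelihood, but it ignores correlations between units.

Bhattacharyya and Keerthi (2001) showed that this bound is the first order of Plefka's (1982) expansion of a convex function $G$, whose minimum is exactly the negative log-likelihood. They proposed higher-order schemes and pointed out two gaps. It was not known when the expansion is valid for a BN, nor when a higher-order approximation is still a bound.

Convergence of the series is not a satisfactory criterion. For two sigmoid units with means $1/2$, joined by a weight $w$, Plefka's function is $-\ln\cosh(\gamma w/4)$ plus an affine function of the expansion parameter $\gamma$. The series therefore diverges at $\gamma=1$ once $|w|>2\pi$.

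In this paper we identify $G$ directly, for networks of bounded depth with wide layers, Gaussian weights and a regular activation. We use a functional $\widehat G$ of the Thouless–Anderson–Palmer (TAP) type, together with a test $\Pi$ that takes the place of Plefka's convergence condition. Up to a small multiple of $N$, every mean vector that passes the test gives a lower bound on the log-likelihood, and the best such bound is tight. The evidence need not be generated by the network. It may be clamped to zero, as in the experiments of both papers above, or chosen by an adversary who knows the weights.

Section 2 fixes the model. Section 3 states the theorem, compares it with earlier work and proves it, apart from one moment estimate that is proved in Appendix A. Section 4 gives the examples.

## 2. Review of BNs and Plefka's Function

The units are divided into layers $I_1,\dots,I_d$. A state $S\in\{0,1\}^N$ has probability
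$$P(S)=\exp\sum_i \ell_{S_i}(M_i(S)),\qquad M(S)=WS+h,\qquad \ell_1=\ln f,\quad \ell_0=\ln(1-f).$$
Fix any constant $L\ge1$. We assume the following throughout.

* **(A1)** The activation $f$ maps $\mathbb R$ into $(0,1)$, and the first three derivatives of $\ell_0$ and $\ell_1$ are bounded by $L$. The sigmoid qualifies.
* **(A2)** Every layer has at least $N/L$ units. For $i\in I_g$ and $j\in I_{g'}$ we have $w_{ij}=\sqrt{\kappa_{gg'}/N}\,z_{ij}$, with independent standard normal $z_{ij}$. Here $0\le\kappa_{gg'}\le L$, and $\kappa_{gg'}=0$ unless $g'<g$. Skip connections are allowed.
* **(A3)** The biases satisfy $|h|^2\le LN$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $H$ for binary entropy and $D$ for relative entropy. Constants $C$ and $O(\cdot)$ depend only on $f$ and $L$. A term $o(N)$ may also depend on parameters fixed before $N\to\infty$.

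Plefka's function at $\gamma=1$ is
$$G(u)=\min\{D(\nu\|P):\mathbb E_\nu S=u\}=\sup_\theta\Big\{\theta\cdot u-\ln\sum_S P(S)e^{\theta\cdot S}\Big\}.\tag{1}$$
If a set $V$ of units is clamped to $v$, then $-\ln P(v)=\min\{G(u):u_V=v\}$.

With probability at least $1-e^{-3N}$ we have $\|W\|\le C$. On this event $|M(u)|\le C\sqrt N$ for all $u\in[0,1]^N$, and
$$|\ln P(S)-\ln P(S')|\le C\sqrt N\,|S-S'|,\qquad |G(u)-G(u')|\le C\sqrt{N|u-u'|_1}.\tag{2}$$
The first bound follows from (A1) and Cauchy–Schwarz. For the second, draw $S$ from the minimizer at $u$ and move its mean to $u'$ by random flips, flipping unit $i$ with overall probability $|u_i-u_i'|$. The first bound controls the change in energy. The entropy changes by at most $\sum_iH(|u_i-u_i'|)$, and $H(t)\le2\sqrt t$.

## 3. The Mean-field Principle

### 3.1 The Functional and the Test

For $i\in I_g$, define the variance of the field by
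$$\Delta_i(u)=\Delta_g(u)=\frac1N\sum_{g'}\kappa_{gg'}\sum_{j\in I_{g'}}u_j(1-u_j).$$
For $m\sim N(0,\Delta)$, put $\Phi_s(y,\Delta,a)=\ln\mathbb E\,e^{\ell_s(y+m)-am}$. Define
$$\widehat G(u,y,a)=-\sum_i\big[H(u_i)+u_i\Phi_1(y_i,\Delta_i(u),a_i)+(1-u_i)\Phi_0(y_i,\Delta_i(u),a_i)\big],$$
$$\widehat G(u)=\max_{a\in[-L,L]^N}\widehat G(u,M(u),a).\tag{3}$$
The maximization splits into one-dimensional concave problems. The maximizer $a_i$ is unique if $\Delta_i>0$, and we take $a_i=0$ otherwise. Setting every $\Delta_i$ to zero gives the scheme $\widehat G_{11}$ of Bhattacharyya and Keerthi.

To define the test, take the maximizing $a_i$ and put
$$\varphi_{i,s}(m)=\ell_s(M_i(u)+m)-a_im-\Phi_s(M_i(u),\Delta_i,a_i).$$
Let $\xi,\xi',\zeta$ be standard normal and let $s$ be Bernoulli$(u_i)$, all independent. For $0\le x\le\Delta_i$ and $r\ge0$, put $K_i(x,r)=\mathbb E[X\ln X]$, where
$$X=\mathbb E_{s,\xi'}\exp\Big\{\varphi_{i,s}\big(\sqrt x\,\xi+\sqrt{\Delta_i-x}\,\xi'\big)+\sqrt r\,\zeta(s-u_i)-\tfrac r2(s-u_i)^2\Big\}.\tag{4}$$
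Thus $K_i$ is the relative entropy, with respect to pure noise, of a noisy view of the field and state of unit $i$. Finally, let
$$\Pi(u)=\max_{p\in[0,9L^2]^d}\ \sum_{g=1}^d\ \min_{0\le x\le\Delta_g}\Big[\sum_{i\in I_g}K_i\Big(x,\sum_{g'}\kappa_{g'g}p_{g'}\Big)-\frac{Np_gx}{2}\Big].\tag{5}$$
This optimization has $2d$ scalar variables. Taking $p=0$ shows that $\Pi\ge0$. We call $u$ *$\eta$-admissible* if $\Pi(u)\le\eta N$. Every vertex of the cube has $\Pi=0$.

**Theorem 1.** *Assume (A1) and (A2). There are constants $C,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $N\ge N_0(\eta,f,L)$, the following statements hold with probability at least $1-e^{-N}$, simultaneously for all biases satisfying (A3).*

*(a) Every $\eta$-admissible $u$ satisfies $G(u)\le\widehat G(u)+C\eta^{1/12}N$.*

*(b) For every set $V$ of units and every evidence $v\in\{0,1\}^V$,*
$$\Big|-\ln P(v)-\inf\{\widehat G(u):u_V=v,\ \Pi(u)\le\eta N\}\Big|\le C\eta^{1/12}N.$$

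*(c) Everywhere on $[0,1]^N$, the function $G$ is within $C\eta^{1/12}N$ of the closed convex envelope of the restriction of $\widehat G$ to the $\eta$-admissible points.*

### 3.2 Relation to Earlier Work

Functionals of the form (3) are known from the cavity method (Mézard, 1989; Krzakala et al., 2014; Manoel et al., 2017). For evidence generated by the network itself, Gabrié et al. (2018) and Chen and Xia (2021) computed the limiting mean log-likelihood of layered models. Rigorous TAP results in Bayesian inference include those for linear models (Celentano et al., 2023; Liu & Yu, 2026). For the Ising perceptron, which corresponds to one hidden layer and fixed evidence, the limiting free energy was found recently (OpenAI, 2026). These results do not give a variational principle over the means of a deep network with arbitrary evidence.

The closest results concern spin glasses. Subag (2018) introduced the use of many orthogonal replicas to make concentration uniform in the mean vector, and we use this device. Chen, Panchenko and Subag (2023) obtained an exact TAP representation for mixed $p$-spin Ising models, and their analysis relies on the Parisi formula. Subag (2021) showed, for multi-species spherical models, that the classical TAP correction is exact at a maximal multi-samplable overlap. That idea motivates Section 3.6.

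The energy of a BN is not a Gaussian process, and we use no Parisi formula. We obtain tightness from hypercontractivity under a tilted law of the weights. The test reflects the link between first-moment estimates and planted models developed by Coja-Oghlan et al. (2018).

### 3.3 Band Models

A *band model* describes the states surrounding a given mean vector. It consists of a partition of each layer into classes, a vector $c\in[0,1]^N$, and functions $\varphi_{i,0},\varphi_{i,1}$. These data are deterministic and constant on classes, and the number of classes stays bounded as $N\to\infty$. We require
$$|\varphi_{i,s}'|,\ |\varphi_{i,s}''|\le3L,\qquad \mathbb E\,e^{\varphi_{i,s}(m)}=1\quad\text{for } m\sim N(0,\Delta_i(c)).$$
Formulas (4) and (5), with $c$ in place of $u$, define the number $\Pi$ of the model.

Let $\mathcal T_k$ be the set of tuples $\mathbf S=(S^1,\dots,S^k)$ such that, in each class, the vectors $(S_i^1,\dots,S_i^k)$ have empirical distribution exactly Bernoulli$(c_i)^{\otimes k}$. We use only models for which this set is nonempty. Put $m(S)=W(S-c)$ and
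$$\Lambda(\mathbf S)=\exp\sum_{\alpha=1}^k\sum_i\varphi_{i,S_i^\alpha}(m_i(S^\alpha)),\qquad Z_k=\frac1{|\mathcal T_k|}\sum_{\mathbf S\in\mathcal T_k}\Lambda(\mathbf S).$$
We need three facts.

**Counting.** The permutations that preserve the classes act transitively on $\mathcal T_k$, and $\ln|\mathcal T_k|=k\sum_iH(c_i)+o(N)$. Hence
$$Z_k\le e^{o(N)}Z_1^k.\tag{6}$$

**Orthogonality.** For $\mathbf S\in\mathcal T_k$, the vectors $S^\alpha-c$ are orthogonal within every class. In particular,
$$\Big|\sum_\alpha(S^\alpha-c)\Big|\le\sqrt{kN}.\tag{7}$$
For $i\in I_g$, write $m_i(S)=z_i\cdot\sigma_g(S)$, where $z_i$ is row $i$ of $z$. The vectors $\sigma_g(S^\alpha)$ are orthogonal and have squared length $\Delta_g(c)$. It follows that $\mathbb E\Lambda(\mathbf S)=\mathbb EZ_k=1$, and that $\ln Z_k$ is $C\sqrt{kN}$-Lipschitz in $z$.

**The tilted law.** Let $\mathbb E_{\mathbf S}$ denote expectation under the law of $z$ with density $\Lambda(\mathbf S)$. In suitable orthonormal coordinates, this law is a product of one-dimensional Gaussians tilted by exponentials of $C$-Lipschitz functions. Convolution with a wide Gaussian writes each such function as a bounded function plus one with second derivative at most $1/2$. The Bakry–Émery criterion, the Holley–Stroock lemma and tensorization then give a logarithmic Sobolev inequality
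$$\mathrm{Ent}_{\mathbf S}(\Psi^2)\le2C_0\,\mathbb E_{\mathbf S}|\nabla\Psi|^2,$$
with $C_0\ge1$ independent of $k$ and $N$.

We use two published consequences of such an inequality, for Lipschitz $\Psi$. First, for any probability density $X$ (Bobkov & Götze, 1999),
$$|\mathbb E_{\mathbf S}[X\Psi]-\mathbb E_{\mathbf S}\Psi|\le\mathrm{Lip}(\Psi)\sqrt{2C_0\,\mathbb E_{\mathbf S}[X\ln X]}.\tag{8}$$
This also holds for the untilted law. Second, put $\Psi^t(z)=\sup_B\{\Psi(z+B)-|B|^2/2t\}$. Then (Bobkov, Gentil & Ledoux, 2001)
$$\mathbb E_{\mathbf S}\,e^{-(1+t/C_0)\Psi^t}\le\big(\mathbb E_{\mathbf S}\,e^{-\Psi}\big)^{1+t/C_0}.\tag{9}$$

The test enters through the following estimate, proved in Appendix A.

**Lemma 2.** *For fixed $\delta$ with $0<|\delta|\le1/2$, uniformly over band models with a bounded number of classes,*
$$\ln\mathbb EZ_1^{1+\delta}\le\delta\,\Pi+C|\delta|^{9/8}N+o(N).$$

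Jensen's inequality gives $\delta\,\mathbb E[Z_1\ln Z_1]\le\ln\mathbb EZ_1^{1+\delta}$. Taking $\delta>0$ arbitrarily small, we obtain
$$\mathbb E[Z_1\ln Z_1]\le\Pi+o(N).\tag{10}$$

**Lemma 3.** *If $\Pi\le N/k^3$ and $N$ is large, then $\mathbb E\ln Z_k\ge-C\sqrt k\,N$.*

*Proof.* Put $J_j=\mathbb E[Z_j\ln Z_j]\ge0$ and $\pi=2N/k^3$. By (10), $J_1\le\pi$.

For $\mathbf S\in\mathcal T_j$ with $j<k$, refine the classes according to the values $(S_i^1,\dots,S_i^j)$. Let $Z_{\mathbf S}$ be the quantity $Z_1$ of the refined model. This model has the same $\Pi$, so $\mathbb E[Z_{\mathbf S}\ln Z_{\mathbf S}]\le\pi$. By orthogonality, $Z_{\mathbf S}$ is independent of $\Lambda(\mathbf S)$. Moreover, $Z_{j+1}$ is the average of $\Lambda(\mathbf S)Z_{\mathbf S}$ over $\mathcal T_j$. The log-sum inequality therefore gives
$$\mathbb E\Big[Z_{j+1}\ln\frac{Z_{j+1}}{Z_j}\Big]\le\operatorname{avg}_{\mathbf S}\mathbb E[\Lambda(\mathbf S)Z_{\mathbf S}\ln Z_{\mathbf S}]\le\pi .$$
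By (8), with $X=Z_{\mathbf S}$,
$$\mathbb E[Z_{j+1}\ln Z_j]=\operatorname{avg}_{\mathbf S}\mathbb E_{\mathbf S}[Z_{\mathbf S}\ln Z_j]\le J_j+C\sqrt{jN\pi}.$$
Adding these inequalities and summing over $j$ gives $J_k\le CN$. Now (8), for the untilted law and $X=Z_k$, gives $\mathbb E\ln Z_k\ge J_k-C\sqrt{kNJ_k}$. ∎

The next lemma says that $\ln Z_k$ is very unlikely to be far below zero unless a small change of the weights can increase it.

**Lemma 4.** *For $F=\ln Z_k$ and $t>0$, we have $\mathbb E\exp\{F-(1+t/C_0)F^t\}\le1$.*

*Proof.* Let the class-preserving permutations act simultaneously on the rows and columns of $z$. They preserve the Gaussian law, $F$ and $F^t$. By transitivity, every invariant function $\Psi$ satisfies $\mathbb E_{\mathbf S}\Psi=\mathbb E[Z_k\Psi]$. In particular, $\mathbb E_{\mathbf S}e^{-F}=1$. Now apply (9). ∎

### 3.4 From the Network to Band Models

Fix a large integer $k$, and put $\epsilon=k^{-8}$. Let $u\in[0,1]^N$, let $a$ be the maximizer in (3), and let $b\in[-L,L]^N$ be an auxiliary vector.

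Truncate the entries of $M(u)$ to $[-1/\epsilon,1/\epsilon]$. Round $(u,M(u),a,b)$ toward zero to multiples of $\epsilon$, and call the result $(c,y,\hat a,\hat b)$. The classes are the level sets of these four vectors within each layer. By resetting boundedly many fractional $c_i$ to zero, we arrange that every class with $0<c_i<1$ has size divisible by $\epsilon^{-k}$. Then $\mathcal T_k$ is nonempty. There are at most $e^{CN\ln k}$ possible outcomes of this rounding.

Each outcome defines two band models with the same $\mathcal T_k$:
$$\text{plain:}\quad\varphi_{i,s}(m)=\ell_s(y_i+m)-\hat a_im-\text{const},$$
$$\text{perturbed:}\quad\varphi_{i,s}(m)=\ell_s(y_i+m)+\lambda\hat b_i\,\ell_s'(y_i+m)-\hat b_im-\text{const}.$$
The constants are the required normalizations, and $0<\lambda\le1/L$ will be chosen later.

Suppose that $\|W\|\le C$ and $N$ is large. Since $|M(u)|^2\le CN$, both $|y-M(u)|_1$ and $|y-M(c)|_1$ are at most $C\epsilon N$. Each $\Delta_g$ changes by at most $C\epsilon$.

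The function $\Phi_s$ is $C$-Lipschitz in $(y,\sqrt\Delta,a)$ and is bounded in absolute value by $C(1+|y|)$. For fixed $x/\Delta$ and bounded $r$, the variable $X$ in (4), its reciprocal, and its derivatives in $(u,y,\sqrt\Delta,a)$ have bounded moments. Hence $K_i$ is also $C$-Lipschitz in these parameters. Therefore
$$|\widehat G(c,y,\hat a)-\widehat G(u)|+|\Pi_{\rm plain}-\Pi(u)|\le Ck^{-4}N,\qquad \widehat G(c,y,\hat b)\le\widehat G(u)+Ck^{-4}N.\tag{11}$$
The last inequality uses the maximum in (3).

Next, $y+m(S)-M(S)=y-M(c)$ for every $S$. Also, $\sum_\alpha\hat a\cdot m(S^\alpha)=O(\sqrt kN)$ by (7). The plain model therefore satisfies
$$\frac{\Lambda(\mathbf S)}{|\mathcal T_k|}=P^{\otimes k}(\mathbf S)\,\exp\{k\widehat G(u)+O(\sqrt k\,N)\}\qquad(\mathbf S\in\mathcal T_k).\tag{12}$$

Finally, fix $t>0$. Apply Gaussian concentration, Markov's inequality with Lemma 4, and a union bound over the outcomes of the rounding. With probability at least $1-e^{-2N}$, we have $\|W\|\le C$, and in all plain and perturbed models $F=\ln Z_k$ satisfies
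$$|F-\mathbb EF|\le C\sqrt{k\ln k}\,N,\qquad F-(1+t/C_0)F^t\le CN\ln k.\tag{13}$$
The rest of the argument is deterministic on this event. This is why the biases, the evidence and the means may depend on $W$.

### 3.5 Admissible Means Give Bounds

*Proof of Theorem 1(a).* Take $k=\lfloor(2\eta)^{-1/3}\rfloor$ and $b=0$. If $u$ is $\eta$-admissible and $\eta_0$ is small, then (11) gives $\Pi_{\rm plain}\le N/k^3$. Lemma 3, (13) and (12) give
$$P^{\otimes k}(\mathcal T_k)\ge\exp\{-k\widehat G(u)-C\sqrt{k\ln k}\,N\}.$$
Condition $P^{\otimes k}$ on $\mathcal T_k$, and let $\nu$ be the average of the $k$ marginals. By convexity and superadditivity of relative entropy,
$$D(\nu\|P)\le-\tfrac1k\ln P^{\otimes k}(\mathcal T_k).$$
By (7), the mean $u'$ of $\nu$ satisfies $|u'-u|_1\le CN/\sqrt k$. Now (1) and (2) give $G(u)\le\widehat G(u)+Ck^{-1/4}N$. ∎

### 3.6 The Best Bound Is Tight

**Proposition 5.** *Let $\lambda>0$ be small and let $N$ be large. With probability at least $1-e^{-2N}$, the following holds for all $V$ and $v$, all $h$ satisfying (A3), and all $\theta\in[-1/\lambda,1/\lambda]^N$. There is a vector $u$ with $u_V=v$ and $\Pi(u)\le C\lambda^{1/9}N$ such that*
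$$\Xi:=\ln\sum_{S_V=v}P(S)e^{\theta\cdot S}-\theta\cdot u+\widehat G(u)$$
*satisfies $|\Xi|\le C\lambda N$.*

*Proof.* Choose $k$ so large that $\sqrt{k\ln k}\le\lambda^4k$. We work on the event (13) with $t=\lambda/2C_1$, where $C_1\ge1$ is the deterministic constant found in Step 3.

*Step 1: choice of $u$.* Put $U_i(S)=\ell_{S_i}'(M_i(S))$ and $T(S)=(S,U(S))$. Let $\tau\in\mathbb R^{2N}$ maximize
$$\ln\sum_{S_V=v}P(S)e^{\theta\cdot S+\tau\cdot T(S)}-\frac{|\tau|^2}{2\lambda}.$$
Let $\nu$ be the distribution proportional to the summand, and write $\mathbb E_\nu T=(u,b)$. Stationarity gives $\tau=\lambda(u,b)$, so $|\tau\cdot T|\le C\lambda N$. Global maximality gives
$$\ln\mathbb E_\nu\,e^{\omega\cdot(T-\mathbb E_\nu T)}\le\frac{|\omega|^2}{2\lambda}\qquad\text{for all }\omega\in\mathbb R^{2N}.\tag{14}$$
Round this $u$ and $b$ as in Section 3.4. Since $c_V=v$, every state occurring in $\mathcal T_k$ agrees with the evidence.

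*Step 2: $\nu^{\otimes k}(\mathcal T_k)\ge e^{-N}$.* Draw $\mathbf S$ from $\nu^{\otimes k}$. For each class and each pattern in $\{0,1\}^k$, count the units of the class that show the pattern. Each count is affine in each $S^\alpha$, with coefficients in $[-1,1]$. By (14), the covariance matrix of $\nu$ has norm at most $1/\lambda$. The Efron–Stein inequality bounds the variance of each count by $kN/\lambda$.

Thus, with probability tending to one, the counts agree up to $o(N)$ with those of an array of independent Bernoulli$(u_i)$ entries. Such an array is typically within Hamming distance $\epsilon kN+o(N)$ of $\mathcal T_k$, as one sees by coupling it to Bernoulli$(c_i)$ entries. The distance to $\mathcal T_k$ depends only on the counts. Hence $\mathbf S$ is within distance $2\epsilon kN$ of $\mathcal T_k$ with probability at least $1/2$.

On its support, $\ln\nu$ is $C\sqrt N/\lambda$-Lipschitz. Bounding the size of a Hamming ball, we get
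$$\nu^{\otimes k}(\mathcal T_k)\ge\tfrac12\exp\{-kNH(2\epsilon)-C\sqrt\epsilon\,kN/\lambda\}\ge e^{-N}.$$

*Step 3: $\Xi\ge-C\lambda N$.* A star will refer to the perturbed model. Its extra term reproduces the factor $e^{\lambda b\cdot U}$ in $\nu$, up to an error $O(\epsilon N)$ in the exponent. The remaining differences are constant or linear in $S$, and (7) controls the linear ones. Therefore, on $\mathcal T_k$,
$$\frac{\Lambda_*(\mathbf S)}{|\mathcal T_k|}=\nu^{\otimes k}(\mathbf S)\,\exp\{k\Xi_*+O(\sqrt k\,N/\lambda)\}.\tag{15}$$
Here $\Xi_*$ does not depend on $\mathbf S$, and by (11),
$$\Xi_*=\Xi-\widehat G(u)+\widehat G(c,y,\hat b)+O(\lambda N)\le\Xi+C\lambda N.$$
Step 2 and the choice of $k$ give
$$F_*\ge k\Xi_*-C\lambda^3kN.\tag{16}$$

Now change $z$ to $z+B$, keeping $\nu$ and $U$ fixed. Let $B'$ be the resulting change in $W$, so that $|B'|^2\le L|B|^2/N$. The fields of replica $\alpha$ change by $e^\alpha=B'(S^\alpha-c)$. Bessel's inequality, applied to each row, gives $\sum_\alpha|e^\alpha|^2\le C|B|^2$.

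The vector with entries $\varphi_{i,S_i}'(m_i(S))$ is within $C\lambda\sqrt N$ of $U(S)-b$. By Taylor's theorem, $\ln\Lambda_*(\mathbf S)$ therefore increases by at most
$$\sum_\alpha(U(S^\alpha)-b)\cdot e^\alpha+C\lambda\sqrt{kN}\,|B|+C|B|^2 .$$
Let $Q$ project onto the top $q=\lceil\sqrt N\rceil$ left singular vectors of $B'$. Then $\|(1-Q)B'\|\le|B'|/\sqrt q$, so the components $(1-Q)e^\alpha$ contribute at most $CkN^{1/4}|B|$ to the sum. By Young's inequality, the increase is at most
$$\frac\lambda4\sum_\alpha|Q(U(S^\alpha)-b)|^2+\frac{C_1}\lambda|B|^2+\lambda^3kN+o(N),$$
uniformly in $B$. For a standard normal vector $\omega$, (14) gives
$$\mathbb E_\nu\, e^{\lambda|Q(U-b)|^2/4}=\mathbb E_\omega\mathbb E_\nu\, e^{\sqrt{\lambda/2}\,Q\omega\cdot(U-b)}\le\mathbb E_\omega\, e^{|Q\omega|^2/4}=2^{q/2}.$$
Summing over $\mathcal T_k$ with (15), and using $t=\lambda/2C_1$, we obtain
$$F_*^t\le k\Xi_*+C\lambda^3kN.\tag{17}$$
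Insert (16) and (17) into the second inequality of (13). This gives $-(t/C_0)\,k\Xi_*\le C\lambda^3kN$. Hence $\Xi_*\ge-C\lambda^2N$, and so $\Xi\ge-C\lambda N$.

*Step 4: conclusion.* In the plain model, (12) and (7) show that
$$\Lambda(\mathbf S)/|\mathcal T_k|=\nu^{\otimes k}(\mathbf S)\,e^{k\Xi+O(\lambda kN)}.$$
Step 2, the first inequality of (13), and (6) then give
$$\mathbb E\ln Z_1\ge\Xi-C\lambda N.$$
Since $\mathbb E\ln Z_1\le\ln\mathbb EZ_1=0$, we get $\Xi\le C\lambda N$. By Step 3 we also get $\mathbb E\ln Z_1\ge-C\lambda N$. Apply Lemma 2 with $\delta=-\lambda^{8/9}$, and use $(1+\delta)\mathbb E\ln Z_1\le\ln\mathbb EZ_1^{1+\delta}$. This gives $\Pi_{\rm plain}\le C\lambda^{1/9}N$, and (11) transfers the bound to $\Pi(u)$. ∎

*Proof of Theorem 1(b) and (c).* Choose $\lambda$ with $C\lambda^{1/9}\le\eta$, and intersect the events of part (a) and Proposition 5. Part (b) follows from (a) and the proposition with $\theta=0$.

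For (c), let $\overline G$ be the envelope. Since $G$ is convex and continuous, (a) gives $G\le\overline G+C\eta^{1/12}N$.

For the reverse inequality, take any $\theta\in\mathbb R^N$. Put $V=\{i:|\theta_i|>1/\lambda\}$, and let $v_i=1$ exactly when $\theta_i>0$. Suppose a state disagrees with $v$ in $j$ places. By (2), correcting these places increases $\ln P(S)+\theta\cdot S$ by at least
$$j/\lambda-C\sqrt{Nj}\ \ge\ \frac j{2\lambda}-C\lambda N.$$
Thus restricting the sum in (1) to $S_V=v$ lowers its logarithm by at most $C\lambda N$. On this face, $\theta_V$ contributes only a constant. Proposition 5 now supplies an admissible $u$ with
$$\theta\cdot u-\widehat G(u)\ge\ln\sum_SP(S)e^{\theta\cdot S}-C\lambda N.$$
Taking Legendre transforms gives $\overline G\le G+C\lambda N$. ∎

## 4. Examples

**The test cannot be dropped.** Let $f$ be nonconstant with $f(0)=1/2$, for instance the sigmoid. Take $n$ top units with zero bias, and $N-n$ bottom units clamped to $1$. Let the weights have variance $4/n$, and give the bottom units the biases $h_i=-\frac12\sum_jw_{ij}$.

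For each top state, the bottom fields are independent standard normals. Let $m$ be standard normal. Gaussian concentration and a union bound over the $2^n$ top states give, with high probability,
$$\ln P(v)\le(N-n)\,\mathbb E\ell_1(m)+C_f\sqrt{nN},$$
where $C_f$ depends only on $f$. On the other hand, at the point $u$ with all top means equal to $1/2$,
$$-\widehat G(u)=(N-n)\min_{|a|\le L}\ln\mathbb E\,e^{\ell_1(m)-am}.$$
Since $\ell_1$ is not affine, even the minimum over all real $a$ strictly exceeds $\mathbb E\ell_1(m)$. So when $n/N$ is a small constant, $\widehat G(u)$ lies below $-\ln P(v)$ by a positive multiple of $N$.

**A local test is not enough.** Plefka's classical condition is a local stability condition. Its counterpart here is that $p=0$ be a local maximizer in (5). In the same network, take
$$f(m)=\tfrac12+\tfrac14\big(2e^{-2}\sin m-e^{-1/2}\sin2m\big).$$
The first two nonconstant Hermite coefficients of $f$ vanish. So the bottom units have $a_i=0$ and $K_i(x,0)\le\mathbb E(X-1)^2\le Cx^3$. The top units have $K_i(0,r)\le Cr^2$. For small $p_2>0$, the expression maximized in (5) is therefore at most $N(Cp_2^2-p_2^{3/2}/C)<0$, and it does not depend on $p_1$. The local condition holds for every ratio $n/N$, although $\widehat G(u)$ is wrong by order $N$ when the ratio is small.

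## 5. Discussion

For the networks in (A1)–(A3), Theorem 1 answers both questions of the introduction to leading order in $N$. The corrected mean-field functional is a bound wherever the test is passed, and the means that pass the test determine Plefka's function everywhere. The proof does not use the Taylor series in $\gamma$, and it makes no claim about the convergence of that series.

The theorem gives a certificate for any proposed mean vector, but it does not give an efficient way to find the best one. It also does not cover noisy-or networks, whose weights are nonnegative, or weights obtained by training. The exponent $1/12$ has not been optimized.

## Appendix A: Proof of Lemma 2

We remove the layers one at a time, starting with the last. The argument is a discrete version, for fractional moments, of the adaptive interpolation of Barbier and Macris (2019). It is combined with a standard cavity estimate (Talagrand, 2011).

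Put $n=1+\delta$. For $r=(r_1,\dots,r_d)$, let $r_i$ denote the entry for the layer of unit $i$. With independent standard normals $\zeta_i$, define
$$Y_g(r)=\operatorname{avg}_{S\in\mathcal T_1}\ \prod_{i\in I_1\cup\dots\cup I_g}\exp\Big\{\varphi_{i,S_i}(m_i(S))+\sqrt{r_i}\,\zeta_i(S_i-c_i)-\tfrac{r_i}2(S_i-c_i)^2\Big\}.$$
Then $Y_d(0)=Z_1$ and $Y_0=1$. Abbreviate $K_i(x,r_g)$ to $K_i(x)$, and write $\Delta=\Delta_g$ and $\kappa_g=(\kappa_{gg'})_{g'}$. We claim that, for bounded $r\ge0$,
$$\ln\mathbb EY_g(r)^n\le\ln\mathbb EY_{g-1}(r+p\kappa_g)^n+\delta\min_{0\le x\le\Delta}\Big[\sum_{i\in I_g}K_i(x)-\frac{Npx}2\Big]+C|\delta|^{9/8}N+o(N).\tag{18}$$
The claim is made for every $p\in[0,9L^2]$ if $\delta<0$, and for some such $p$ if $\delta>0$. Iterating (18) from $g=d$ down to $g=1$ proves the lemma.

**Convexity of $K_i$.** With $s\sim$ Bernoulli$(c_i)$, put
$$B_i(m)=\mathbb E_s\exp\Big\{\varphi_{i,s}(m)+\sqrt{r_g}\,\zeta_i(s-c_i)-\tfrac{r_g}2(s-c_i)^2\Big\}.$$
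Then $|B_i'|\le3LB_i$. Let $\beta$ be a Brownian motion, and let $X_x$ and $\dot X_x$ be the conditional expectations of $B_i(\beta_\Delta)$ and $B_i'(\beta_\Delta)$ given $(\beta_x,\zeta_i)$. Itô's formula gives $2K_i'(x)=\mathbb E[\dot X_x^2/X_x]$. This is the mean of a convex function of a martingale. Hence $2K_i'$ is continuous and nondecreasing, with values in $[0,9L^2]$.

**Interpolation.** The uniform law on the states of layer $g$ in $\mathcal T_1$ is the Bernoulli product law conditioned on an event of probability $e^{-o(N)}$. Replacing it by the product law therefore costs only $o(N)$ in an upper bound for $\ln Y_g$.

Write $\sigma=\sigma_g(S)$, so that $|\sigma|^2=\Delta$. For $R\subseteq I_g$ and $\rho\ge0$, let $Y(R,\rho)$ be $Y_{g-1}(r)$ with the extra factor
$$e^{\sqrt\rho\,\omega\cdot\sigma-\rho\Delta/2}\prod_{i\in R}B_i(z_i\cdot\sigma)$$
inside the average, where $\omega$ is a fresh standard normal vector. Put $A(R,\rho)=\ln\mathbb EY(R,\rho)^n$. Then
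$$\ln\mathbb EY_g(r)^n\le A(I_g,0)+o(N),\qquad A(\emptyset,Np)=\ln\mathbb EY_{g-1}(r+p\kappa_g)^n.$$

Let $\mu$ and $\Gamma$ be the mean and covariance of $\sigma$ under the Gibbs measure of $Y=Y(R,\rho)$. Let $\widetilde{\mathbb E}$ be expectation reweighted by $Y^n$, and put $\bar x(\rho)=\widetilde{\mathbb E}|\mu|^2\in[0,\Delta]$. Regard $\sqrt\rho\,\omega$ as a Brownian motion $\beta_\rho$. Then $dY=Y\mu\cdot d\beta$ and $d\mu=\Gamma(d\beta-\mu\,d\rho)$, and Itô's formula gives
$$\partial_\rho A=\frac{n\delta}2\,\bar x,\qquad \bar x'=\widetilde{\mathbb E}\big[|\Gamma|^2+2\delta\,\mu^{\mathsf T}\Gamma\mu\big]+\frac{n\delta}2\,\widetilde{\mathrm{Var}}\big(|\mu|^2\big).\tag{19}$$
In particular, $\widetilde{\mathbb E}|\Gamma|^2\le\bar x'+C|\delta|$ for either sign of $\delta$.

**Adding one unit.** Let $i\notin R$. Write $\langle\cdot\rangle$ for the Gibbs average and $\mathbb E_i$ for expectation over $(z_i,\zeta_i)$. Put
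$$X=\langle B_i(z_i\cdot\sigma)\rangle,\qquad X_\circ=\mathbb E_{\xi'}B_i\big(z_i\cdot\mu+\sqrt{\Delta-|\mu|^2}\,\xi'\big).$$
Both variables have mean one under $\mathbb E_i$, and both have bounded positive and negative moments. Also, $\mathbb E_i[X_\circ\ln X_\circ]=K_i(|\mu|^2)$.

Let $\phi(x)=\mathbb E[B_i(m)B_i(m')]$, where $m,m'$ are centred Gaussians with variance $\Delta$ and covariance $x$. Gaussian integration by parts gives $|\phi'|\le C$. For independent Gibbs samples $\sigma,\sigma'$,
$$\mathbb E_i(X-X_\circ)^2=\langle\phi(\sigma\cdot\sigma')\rangle-2\langle\phi(\sigma\cdot\mu)\rangle+\phi(|\mu|^2)\le C|\Gamma|^{1/2}.$$
The inequality holds because both inner products have mean $|\mu|^2$ and variance at most $C|\Gamma|$. Consequently,
$$\mathbb E_iX^n=1+\delta K_i(|\mu|^2)+O\big(\delta^2+|\delta|\,|\Gamma|^{1/4}\big),$$
and therefore
$$A(R\cup\{i\},\rho)-A(R,\rho)\le\delta\,\widetilde{\mathbb E}K_i(|\mu|^2)+C\delta^2+C|\delta|\,(\bar x'+C|\delta|)^{1/8}.\tag{20}$$

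**Removing the layer.** Start from $R=I_g$ and $\rho=\rho_0$, with $\rho_0$ uniform on $[0,\sqrt N]$. By (19), this shift changes $A$ by $O(\sqrt N)$ at each end of the interpolation. Remove the units one at a time, and increase $\rho$ by an amount $p_i\in[0,C]$ when unit $i$ is removed. Put $\pi_i=\min_x[K_i(x)-p_ix/2]$. We show that, on average over $\rho_0$,
$$A(R\cup\{i\},\rho)-A(R,\rho+p_i)-\delta\pi_i\le C|\delta|^{9/8}+o(1).\tag{21}$$
If $\Delta=0$, this follows at once from (20) for any $p_i$. So assume $\Delta>0$.

*Case $\delta<0$.* Given $p$, let $x_*$ attain the minimum in (18). By convexity we can choose numbers $p_i$ with sum $Np$ such that $x_*$ also minimizes each $K_i(x)-p_ix/2$. Take $p_i=2K_i'(x_*)$, scaled down if $x_*=0$, and increased by equal shares if $x_*=\Delta$. These numbers are bounded because $|I_g|\ge N/L$, and $\sum_i\pi_i$ equals the minimum in (18).

At each step, $\rho$ is a fixed translate of $\rho_0$. Since $\bar x$ is bounded, the averages of $\bar x'(\rho)$ and of $\bar x(\rho+s)-\bar x(\rho)$, for $0\le s\le p_i$, are $O(N^{-1/2})$. Combine (19) and (20) with $K_i(|\mu|^2)\ge\pi_i+p_i|\mu|^2/2$, and apply Jensen's inequality to the error term. This gives (21).

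*Case $\delta>0$.* Now (19) gives $\bar x'\ge\frac\delta2\widetilde{\mathrm{Var}}(|\mu|^2)\ge0$. Choose $p_i=2K_i'(\bar x(\rho))$. Then
$$\widetilde{\mathbb E}K_i(|\mu|^2)\le\pi_i+\frac{p_i\bar x}2+C\sqrt{\bar x'/\delta},\qquad A(R,\rho+p_i)-A(R,\rho)\ge\frac{\delta p_i\bar x}2.$$
Since $p_i$ is nondecreasing in $\rho$, the map $\rho\mapsto\rho+p_i$ never shrinks distances. So at every step $\rho$ has density at most $N^{-1/2}$, and the average of $\bar x'$ is at most $\Delta/\sqrt N$. With (20), this gives (21).

Sum (21) over $i$, and fix a value of $\rho_0$ at which the sum is at most its average. For $\delta<0$ this is (18). For $\delta>0$, put $p=\sum_ip_i/N\le9L^2$. Then $\sum_i\pi_i$ is at most the minimum in (18), and (18) follows again. ∎
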